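\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\B{\mathcal{B}}
\def\Mh{\widehat{M}}
\def\ah{\widehat{\alpha}}
\def\ve{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Optimal Number of Dual Random Projections\\ for Distance Metric Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many random projections are needed to recover the optimal metric in distance metric learning (DML) with triplet constraints. Qian, Jin, Zhang and Zhu showed that dual random projection reaches relative error $\ve$ with $O(\ve^{-2}r\log r)$ projections when the data have rank $r$. We remove the rank assumption without changing the algorithm and without assuming a smooth loss: for every convex Lipschitz loss, $r\log r$ can be replaced by an effective dimension of the data. We then determine the minimax number of projections. For normalized data, regularization parameter $\lambda$, and the hinge loss ($\gamma=\infty$) or its $\gamma$-smooth version, it is
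\[
\Theta\left(\frac1{\ve^2}\min\left\{r,\ \frac\gamma\lambda,\ \frac1{\lambda^2\ve^2}\right\}\right),
\]
with no logarithmic factor and no dependence on the number of features or triplets. The upper bound uses two independent projection matrices. The lower bound covers every data-independent projection and every rule for estimating the dual variables.
\end{abstract}

\section{Introduction}

Distance metric learning fits a $d\times d$ matrix to comparisons between $d$-dimensional examples, so even a single gradient step is expensive when $d$ is large. \citet{Qian15} reduce this cost by \emph{dual random projection}. Their algorithm maps the examples to $\R^m$ with a Gaussian matrix and solves the dual problem there. The resulting dual variables are combined with the unprojected examples to form the metric.

Their main theorem bounds the relative error of this metric by $O(\ve)$ if the examples span a space of dimension $r$ and $m$ is of order $\ve^{-2}r\log r$. For data of full rank, this asks for more projections than there are features. Their second theorem allows any rank, but it concerns the dual variables and needs a smooth loss. Neither theorem therefore gives a reduction for the hinge loss on full rank data, which is the setting of their experiments.

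In this paper we give a guarantee for that setting and show that it is optimal. Specifically:
\begin{itemize}
\item For any data and any convex Lipschitz loss, the original algorithm reaches relative error $\ve$ with $O(\ve^{-2}(d_\mu+1))$ projections. Here $d_\mu\le r$ is the effective dimension of the data at an explicit scale $\mu$ (Theorem~\ref{thm:lip}).
\item For smooth losses, the scale can be chosen independently of $\ve$ and of the optimal metric. With one projection matrix the bound contains a trace term, which cannot be dropped. With two independent matrices this term disappears (Theorem~\ref{thm:smooth}, Proposition~\ref{prop:trace}).
\item In the worst case, no method that estimates the dual variables from a data-independent projection can save more than a constant factor (Theorem~\ref{thm:minimax}).
\item With $O(\log(1/\ve))$ passes over the original data, the factor $\ve^{-2}$ can be removed, again without smoothness (Theorem~\ref{thm:iter}).
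\end{itemize}
The projection acts on both sides of a matrix, so the $m^2$ projected features are strongly dependent. We handle this by factoring each combination of triplet matrices through one fixed matrix of squared Frobenius norm $d_\mu$. The two sides can then be controlled one after the other.

Section~\ref{sec:related} reviews earlier results. Section~\ref{sec:method} describes the algorithm and states our theorems, and Section~\ref{sec:conclusion} lists open questions. The proofs are in the appendices. The paper is theoretical and reports no experiments.

\section{Related Work}\label{sec:related}

Dual random projection is due to \citet{Zhang13}, who studied linear classifiers and also gave an iterative version. Their full rank theorem already involves an effective dimension. However, it requires a smooth loss and an optimal solution in the span of the leading singular vectors, and it pays a factor $\log d$. \citet{Yang15} allow non-smooth losses, assuming a sparse dual solution and a restricted eigenvalue condition, and \citet{Yao18} use dual sparsity in similarity learning. \citet{Tai18} recover the weights of a classifier with a smooth loss from a sketch of size $O(\ve^{-4}\log^3d)$, with $\ell_\infty$ error measured against the $\ell_1$ norm. \citet{Lacotte22} obtain spectral guarantees, including one for non-smooth objectives, with projections computed from the data. Our projections do not depend on the data, and we assume no structure of the primal or dual solution.

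For ridge regression, sketch sizes governed by the effective dimension are well known \citep{Cohen16,Avron17,Chowdhury18}. \citet{Ahle20} give such bounds for polynomial kernels, with other sketches and in terms of the effective dimension of the lifted features. \citet{Kacham22} prove a lower bound for the estimator that substitutes the sketched Gram matrix in ridge regression. As they do, we rotate the data at random and replace a block of the rotation by a Gaussian matrix. Our lower bound, in contrast, holds for all estimators of the dual variables and for the hinge loss.

Within DML, two independent projection matrices were proposed by \citet{QianCVPR}, who observed that they preserve inner products in expectation. \citet{Palias23} bound the generalization and empirical errors of a metric learned on projected data in terms of an intrinsic dimension, but do not recover the original minimizer. We are not aware of an earlier relative error guarantee for dual random projection with the hinge loss that is free of rank, sparsity and margin assumptions.

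\section{Dual Random Projection without a Rank Assumption}\label{sec:method}

We are given triplets $(x_i^t,x_j^t,x_k^t)$, $t=1,\dots,N$, of columns of a data matrix $X\in\R^{d\times n}$. Put
\[
u_t=x_i^t-x_k^t,\qquad v_t=x_i^t-x_j^t,\qquad A_t=u_tu_t^\top-v_tv_t^\top .
\]
Throughout, the data are normalized so that $\|u_t\|_2,\|v_t\|_2\le1$. This can always be arranged by rescaling the data and the parameter $\lambda$ below. For a convex loss $\ell:\R\to\R$ and $\lambda>0$, let $M_*$ be the symmetric matrix minimizing
\[
\frac\lambda2\|M\|_F^2+\frac1N\sum_{t=1}^N\ell(\langle M,A_t\rangle).
\]
The learned metric is $\Pi(M_*)$, where $\Pi$ is the projection onto the positive semi-definite (PSD) cone. With $\ell_*$ the convex conjugate of $\ell$, the dual problem is to minimize
\[
\frac1N\sum_t\ell_*(\alpha_t)+\frac\lambda2\|M(\alpha)\|_F^2,
\qquad\text{where } M(\alpha)=-\frac1{\lambda N}\sum_t\alpha_tA_t .
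\]
A pair $(M_*,\alpha_*)$ is primal and dual optimal if and only if
\begin{equation}\label{eq:kkt}
M_*=M(\alpha_*)\quad\text{and}\quad\alpha_{*,t}\in\partial\ell(\langle M_*,A_t\rangle)\ \text{ for all }t .
\end{equation}

\subsection{The Algorithm}

Let $R_1,R_2\in\R^{d\times m}$ each have independent $\mathcal N(0,1/m)$ entries, and let $\Phi(M)=R_1^\top MR_2$. The \emph{single} version takes $R_1=R_2$ and is the algorithm of \citet{Qian15}. The \emph{double} version takes $R_1$ and $R_2$ independent \citep{QianCVPR}. Both minimize
\begin{equation}\label{eq:dual}
\widehat f(\alpha)=\frac1N\sum_t\ell_*(\alpha_t)+\frac\lambda2\|\Phi(M(\alpha))\|_F^2 ,
\end{equation}
which depends on the data only through $R_1^\top X$ and $R_2^\top X$.

\begin{algorithm}[h]
\caption{Dual random projection for DML}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $R_1,R_2$ and compute $R_1^\top X$ and $R_2^\top X$.
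\STATE Find $\ah$ with $\widehat f(\ah)\le\inf\widehat f+\eta$, where $\eta\ge0$ is the tolerance of the solver.
\STATE Form $\Mh=M(\ah)$ and return $\Pi(\Mh)$.
\end{algorithmic}
\end{algorithm}

\subsection{Main Theoretical Results}

Let $\sigma_1,\dots,\sigma_d$ be the eigenvalues of $\Sigma=\frac1N\sum_t(u_tu_t^\top+v_tv_t^\top)$. The effective dimension at scale $\mu>0$ is
\[
d_\mu=\sum_{i=1}^d\min\{1,\sigma_i/\mu\},
\]
and we set $d_0=\operatorname{rank}\Sigma$. If $X$ has rank $r$, then, since $\tr\Sigma\le2$,
\begin{equation}\label{eq:dmu}
d_\mu\le\min\{r,2/\mu\},\qquad d_{\mu/a}\le a\,d_\mu\quad(a\ge1).
\end{equation}
Below, $\ve,\delta\in(0,1)$, and $C$ denotes an absolute constant whose value may change between occurrences.

We first consider losses that need not be smooth.

\begin{thm}\label{thm:lip}
Let $\ell$ be convex and $L$-Lipschitz, let $\rho\ge\|M_*\|_F$, and put $\mu=(\ve\lambda\rho/L)^2$. For either version of Algorithm~\ref{alg}, with probability at least $1-\delta$,
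\[
\|\Pi(\Mh)-\Pi(M_*)\|_F\le\|\Mh-M_*\|_F\le\ve\rho+2\sqrt{\eta/\lambda},
\]
provided $m\ge C\ve^{-2}\big(d_\mu+\log(2/\delta)\big)$. For a convex loss that is not Lipschitz, the same holds with $\mu=0$.
\end{thm}

The proof is in Appendix~\ref{app:lip}. Taking $\rho=\|M_*\|_F$ and $\eta=0$ gives relative error $\ve$. As $d_\mu\le r$, this contains Theorem~1 of \citet{Qian15}, up to the absolute constant. The main gain is that $d_\mu$ stays bounded as the rank grows. If $\sigma_i\le i^{-a}$ for a fixed $a>1$, then $d_\mu=O(\mu^{-1/a})$. For the hinge loss and an arbitrary spectrum, the error is at most $\ve\max\{1,\|M_*\|_F\}$ once
\[
m\ge C\big(\lambda^{-2}\ve^{-4}+\ve^{-2}\log(2/\delta)\big).
\]

Next, suppose that $\ell$ is $\gamma$-smooth, meaning that $\ell'$ is $\gamma$-Lipschitz. Define
\[
\nu(M)=\begin{cases}\|M\|_F&\text{in the double version,}\\ \|M\|_F+|\tr M|/\sqrt m&\text{in the single version.}\end{cases}
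\]

\begin{thm}\label{thm:smooth}
Let $\ell$ be convex and $\gamma$-smooth. With probability at least $1-\delta$,
\[
\|\Mh-M_*\|_F^2+\frac{\|\ah-\alpha_*\|_2^2}{\lambda\gamma N}\le\ve^2\nu(M_*)^2+\frac{4\eta}\lambda,
\]
provided $m\ge C\ve^{-2}\big(d_{\lambda/\gamma}+\log(2/\delta)\big)$.
\end{thm}

For comparison, take $\lambda=1/N$ and unit vectors $u_t,v_t$. The dual error bound in Theorem~2 of \citet{Qian15} then falls below $\|\alpha_*\|_2$ only when $m$ is at least of order $(\gamma/\lambda)^2\log N$. Theorem~\ref{thm:smooth} controls the metric itself, and $d_{\lambda/\gamma}\le2\gamma/\lambda$. The trace term reflects a real difference between the two versions.

\begin{prop}\label{prop:trace}
Fix $m$ and $\lambda$. There are a $1$-smooth, $1$-Lipschitz convex loss and a sequence of data sets on which the single version with $\eta=0$ satisfies $\|\Pi(\Mh)-\Pi(M_*)\|_F/\|M_*\|_F\to\infty$ in probability.
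\end{prop}

Both statements are proved in Appendix~\ref{app:smooth}.

We now turn to optimality. For $\gamma\in[1,\infty]$, let
\[
\ell_\gamma(z)=\max_{0\le\beta\le1}\Big\{\beta(1-z)-\frac{\beta^2}{2\gamma}\Big\}.
\]
This loss is $1$-Lipschitz. It is $\gamma$-smooth for finite $\gamma$, and $\ell_\infty$ is the hinge loss. A \emph{scheme with $m$ projections} draws $R\in\R^{d\times m}$ from any distribution that does not depend on $X$. It computes $\ah\in\R^N$ by any randomized rule from $R$, $R^\top X$ and the indices of the triplets, and returns $\Pi(M(\ah))$. Let $m_*$ be the least $m$ such that, in every dimension $d$, some scheme with $m$ projections achieves
\begin{equation}\label{eq:success}
\|\Pi(M(\ah))-\Pi(M_*)\|_F\le\ve\|M_*\|_F
\end{equation}
with probability at least $3/4$ on each normalized data set of rank at most $r$.

\begin{thm}\label{thm:minimax}
Let $\ell=\ell_\gamma$ with $\gamma\in[1,\infty]$, and let $17\le r\le\infty$, $\lambda\le1/256$ and $\ve\le1/96$. Then, with absolute implied constants,
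\[
m_*=\Theta\left(\frac1{\ve^2}\min\left\{r,\ \frac\gamma\lambda,\ \frac1{\lambda^2\ve^2}\right\}\right).
\]
The double version of Algorithm~\ref{alg} with $\eta=0$ attains the upper bound.
\end{thm}

The proof is in Appendix~\ref{app:minimax}. In particular, for the hinge loss on data of unrestricted rank, order $\lambda^{-2}\ve^{-4}$ projections are necessary and sufficient. Smoothing the loss, regularizing the dual or changing the distribution of $R$ cannot improve this worst case.

The lower bound no longer applies if the original data may be consulted repeatedly. Following the iterative method of \citet{Zhang13}, define
\[
\widehat f_{K}(\alpha)=\frac1N\sum_t\ell_*(\alpha_t)+\lambda\langle K,M(\alpha)\rangle+\frac\lambda2\|\Phi(M(\alpha)-K)\|_F^2 .
\]
Start from $\alpha^{(0)}=0$, write $M_j=M(\alpha^{(j)})$, and let $\alpha^{(j+1)}$ minimize $\widehat f_{M_j}$. The projection is drawn only once. Each round uses the original data to compute the numbers $\langle M_j,A_t\rangle$.

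\begin{thm}\label{thm:iter}
Let $\ell$ be convex and $L$-Lipschitz, let $\rho$ and $\mu$ be as in Theorem~\ref{thm:lip}, and let $T\ge\log_2(2/\ve)$. For either version, with probability at least $1-\delta$, we have $\|\Pi(M_T)-\Pi(M_*)\|_F\le\ve\rho$, provided $m\ge C\big(d_\mu+\log(2/\delta)\big)$.
\end{thm}

The proof is in Appendix~\ref{app:iter}.

\section{Conclusion}\label{sec:conclusion}

Dual random projection recovers the optimal metric without low rank or smoothness. For the hinge loss and its smoothed versions, we have determined the worst case number of projections up to a constant factor. The constants are not optimized, and for very small $\lambda$ the worst case is again governed by the rank. Our results therefore do not explain why ten projections gave good rankings in the experiments of \citet{Qian15}. It would be interesting to know how many projections suffice for ranking accuracy alone, and whether Theorem~\ref{thm:iter} needs all of its passes.

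\appendix

\section{Proof of Theorem~\ref{thm:lip}}\label{app:lip}

We establish some Gaussian estimates, deduce that $\Phi$ nearly preserves the relevant inner products, and then compare the two dual problems. Write $\Delta_i=R_iR_i^\top-I$. We rely on the following result.

\begin{thm}[\citealp{KL17}]\label{thm:kl}
Let $K$ be PSD and $t\ge1$, and put $a=(\tr K+t\|K\|_2)/m$. With probability at least $1-e^{-t}$,
\[
\|K^{1/2}\Delta_iK^{1/2}\|_2\le C\big(\sqrt{a\|K\|_2}+a\big).
\]
\end{thm}

Fix $\mu\ge0$ and $p\ge2$, and put
\[
\tau=\sqrt{(d_\mu+p)/m}.
\]
Let $P$ project onto the eigenvectors of $\Sigma$ with $\sigma_i>\mu$. Let $F$ be the PSD matrix with the eigenvectors of $\Sigma$ and eigenvalues $\min\{1,\sigma_i/\mu\}^{1/2}$; for $\mu=0$, let $F=P$. Then
\begin{equation}\label{eq:F}
\|F\|_2\le1,\qquad\|F\|_F^2=d_\mu,\qquad FP=P,\qquad(I-P)\Sigma(I-P)\preceq\mu F^2 .
\end{equation}

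\begin{lem}\label{lem:gauss}
Let $M$ be a fixed symmetric matrix and let $\tau\le1$. With probability at least $1-Ce^{-p}$, all of the following hold:
\begin{align*}
&\text{(a)}\ \ \|F\Delta_iF\|_2\le C\tau\quad(i=1,2), &&\text{(b)}\ \ \|F\Delta_2M\|_F\le C\tau\|M\|_F,\\
&\text{(c)}\ \ \|F\Delta_1MR_2\|_F\le C\tau\nu(M), &&\text{(d)}\ \ \|\Phi(M)\|_F^2\le2e^p\nu(M)^2 .
\end{align*}
\end{lem}

\begin{proof}
By Markov's inequality, a random variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}$. Integrating Theorem~\ref{thm:kl} shows that $\|K^{1/2}\Delta_iK^{1/2}\|_2$ has $L^p$ norm at most $C\tau$ whenever $\|K\|_2\le2$ and $\tr K\le d_\mu+1$. Taking $K=F^2$ gives (a).

For a unit vector $x$, take $K=F^2+xx^\top$. By the polar decomposition, $[F,x]=K^{1/2}V$ with $\|V\|_2\le1$. So both $\|F\Delta_ix\|_2$ and $|x^\top\Delta_ix|=|\|R_i^\top x\|_2^2-1|$ are at most $\|K^{1/2}\Delta_iK^{1/2}\|_2$. Summing squares over the columns or rows of a fixed matrix $J$, and using the triangle inequality in $L^{p/2}$, we get
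\begin{equation}\label{eq:mom}
\big\|\,\|F\Delta_iJ\|_F\big\|_{L^p}\le C\tau\|J\|_F,\qquad
\big\|\,\|JR_i\|_F\big\|_{L^p}\le C\|J\|_F .
\end{equation}
This gives (b). Part (d) follows from Markov's inequality, since $\E\|\Phi(M)\|_F^2$ equals $\|M\|_F^2$ in the double version and $(1+1/m)\|M\|_F^2+(\tr M)^2/m$ in the single version.

For (c) in the double version, condition on $R_2$ and apply both parts of \eqref{eq:mom}:
\begin{equation}\label{eq:dec}
\big\|\,\|F\Delta_1MR_2\|_F\big\|_{L^p}\le C\tau\|M\|_F .
\end{equation}

In the single version, let $r_1,\dots,r_m$ be the columns of $R=R_1=R_2$, and let $T_i=r_ir_i^\top-I/m$. Then
\[
F\Delta_1MR=\sum_{i,j}FT_iMr_je_j^\top .
\]
We treat the terms $i\ne j$ by the standard decoupling argument \citep[Section~6.1]{Vershynin18}. Their sum is $4\,\E_S\sum_{i\in S,\,j\notin S}FT_iMr_je_j^\top$, where $S$ is a uniformly random subset of $\{1,\dots,m\}$. For fixed $S$, replacing the $r_j$, $j\notin S$, by the columns $r_j'$ of an independent copy of $R$ does not change the law of the inner sum. Given $(r_i)_{i\in S}$ and $(r'_j)_{j\notin S}$, all other terms $FT_iMr'_je_j^\top$ have mean zero. By Jensen's inequality, adding them does not decrease the $L^p$ norm of the Frobenius norm. The full sum is the matrix in \eqref{eq:dec}, so the terms $i\ne j$ contribute at most $C\tau\|M\|_F$ in $L^p$.

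With $q_j=m\,r_j^\top Mr_j-\tr M$, the terms $i=j$ add up to
\begin{equation}\label{eq:diag}
\frac{\tr M}mFR-\frac1mFMR+\frac1mFR\diag(q).
\end{equation}
By \eqref{eq:mom} and (a), outside an event of probability $Ce^{-p}$,
\[
\|FR\|_F\le C\sqrt{d_\mu},\qquad \|FMR\|_F\le C\|M\|_F,\qquad\|FR\|_2\le C.
\]
The first two terms of \eqref{eq:diag} then have Frobenius norm at most $C\tau\nu(M)$.

For the third term, assume $M\ne0$ and put $a=4\|M\|_F$. A standard Gaussian $g$ satisfies $\E e^{t(g^2-1)}\le e^{2t^2}$ for $|t|\le1/4$. Diagonalizing $M$ gives $\E e^{|q_j|/a}\le2e^{1/8}<3$, and hence $\E\exp\big((|q_j|/a-\log m)_+\big)\le1+3/m$. The $q_j$ are independent, so with probability at least $1-e^{-p}$ we have $\sum_j(|q_j|/a-\log m)_+\le p+3$. In that case
\[
\|FR\diag(q)\|_F\le a\log m\,\|FR\|_F+a(p+3)\|FR\|_2\le Ca\big(\sqrt{d_\mu}\log m+p\big)\le Cam\tau .
\]
This proves (c).
\end{proof}

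For $b\in\R^N$, define
\[
D(b)=\frac1N\sum_tb_tA_t,\qquad\|b\|_N^2=\frac1N\sum_tb_t^2,\qquad|b|_\mu^2=\|D(b)\|_F^2+\mu\|b\|_N^2 .
\]
The distortion of inner products is the symmetric bilinear form
\[
\Gamma(D,M)=\langle\Phi(D),\Phi(M)\rangle-\langle D,M\rangle .
\]

\begin{lem}\label{lem:embed}
For every $b$, we have $|\tr D(b)|\le2\sqrt{d_\mu}\,|b|_\mu$. Moreover, there are absolute constants $C_0\ge1$ and $0<c_0\le1/(4C_0)$ with the following property. If $M$ is a fixed symmetric matrix and $\tau\le c_0$, then with probability at least $1-C_0e^{-p}$, for all $b,b'\in\R^N$,
\begin{align}
|\Gamma(D(b),D(b'))|&\le C_0\tau\,|b|_\mu|b'|_\mu,\label{eq:e1}\\
|\Gamma(D(b),M)|&\le C_0\tau\,|b|_\mu\,\nu(M).\label{eq:e2}
\end{align}
\end{lem}

\begin{proof}
\emph{Factorization.} List $u_1,\dots,u_N,v_1,\dots,v_N$ as $w_1,\dots,w_{2N}$, and split $w_s=h_s+l_s$ with $h_s=Pw_s$. For a set $S\subseteq\{1,\dots,2N\}$, let $w_s'=h_s$ if $s\in S$ and $w_s'=w_s$ otherwise. Put
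\[
W=N^{-1/2}[w_1',\dots,w_{2N}'],\qquad\Lambda=\diag(b,-b),\qquad D'=W\Lambda W^\top .
\]
By \eqref{eq:F}, $(I-P)WW^\top(I-P)\preceq(I-P)\Sigma(I-P)\preceq\mu F^2$. Hence $(I-P)W=\sqrt\mu\,FV$ for some $V$ with $\|V\|_2\le1$. It follows that
\begin{equation}\label{eq:fact}
D'=FY,\qquad Y=PD'+\sqrt\mu\,V\Lambda W^\top,\qquad\|Y\|_F\le\|D'\|_F+\sqrt{2\mu}\,\|b\|_N .
\end{equation}
For $S=\emptyset$ we have $D'=D(b)$, and $|\tr(FY)|\le\|F\|_F\|Y\|_F$ gives the trace bound.

\emph{Truncation.} We now choose $S$ so as to avoid a union bound over the triplets. We work on the event of Lemma~\ref{lem:gauss}. If $c_0$ is small, (a) implies $\|R_i^\top F\|_2\le2$, and so $\|R_i^\top h_s\|_2\le2\|h_s\|_2$. Let
\[
\chi_s=\max_i\|R_i^\top l_s\|_2/\|l_s\|_2\quad(\chi_s=0\text{ if }l_s=0),\qquad S=\{s:\chi_s>2\}.
\]
Then $\|R_i^\top w_s'\|_2\le2(\|h_s\|_2+\|l_s\|_2)\le3$ for all $s$.

Gaussian concentration gives $\Pr(\chi_s>2)\le2e^{-m/2}$, and $\E\chi_s^8\le C$. Also $\frac1N\sum_s\|l_s\|_2^2\le\mu d_\mu$ by \eqref{eq:F}. By the Cauchy--Schwarz inequality, the quantity $\Xi=\frac1N\sum_{s\in S}\chi_s^4\|l_s\|_2^2$ thus has mean at most $Ce^{-m/4}\mu d_\mu$. Since $p\le m/16$, Markov's inequality shows that with probability at least $1-e^{-p}$,
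\[
\Xi\le Ce^{p-m/4}\mu d_\mu\le Ce^{-p}e^{-m/8}\mu d_\mu\le Ce^{-p}\mu\tau^2 .
\]
Assume this as well. None of these events depends on $b$.

For $s\in S$, we have $w_sw_s^\top-h_sh_s^\top=h_sl_s^\top+l_sh_s^\top+l_sl_s^\top$. Both this matrix and its image under $\Phi$ have Frobenius norm at most $3\chi_s^2\|l_s\|_2$. Therefore the remainder $Z=D(b)-D'$ satisfies
\begin{equation}\label{eq:rem}
\max\{\|Z\|_F,\|\Phi(Z)\|_F\}\le3\sqrt{2\Xi}\,\|b\|_N\le Ce^{-p/2}\tau|b|_\mu .
\end{equation}

\emph{The two sides.} By \eqref{eq:fact} and \eqref{eq:rem}, $\|Y\|_F\le C|b|_\mu$. As $D'$ is symmetric, $\|D'R_2\|_F=\|R_2^\top FY\|_F\le2\|Y\|_F$. Thus
\[
\|YR_2\|_F\le\|D'R_2\|_F+\sqrt\mu\,\|\Lambda W^\top R_2\|_F\le2\|Y\|_F+3\sqrt{2\mu}\,\|b\|_N\le C|b|_\mu .
\]
For any symmetric $K$, substituting $R_iR_i^\top=I+\Delta_i$ gives
\[
\Gamma(D',K)=\langle D'R_2,\Delta_1KR_2\rangle+\langle D',\Delta_2K\rangle
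=\langle YR_2,F\Delta_1KR_2\rangle+\langle Y,F\Delta_2K\rangle .
\]

Take $K=M$. Parts (b) and (c) give $|\Gamma(D',M)|\le C\tau|b|_\mu\nu(M)$. The same bound holds for $|\Gamma(Z,M)|$ by \eqref{eq:rem} and (d). This proves \eqref{eq:e2}.

Take $K=D'=FY$. Part (a) gives $|\Gamma(D',D')|\le C\tau(\|YR_2\|_F^2+\|Y\|_F^2)\le C\tau|b|_\mu^2$. In particular, $\|\Phi(D')\|_F\le C|b|_\mu$. Together with \eqref{eq:rem}, this yields
\[
|\Gamma(D(b),D(b))|\le|\Gamma(D',D')|+2|\Gamma(D',Z)|+|\Gamma(Z,Z)|\le C\tau|b|_\mu^2 .
\]
Since $|\cdot|_\mu^2$ is a PSD quadratic form, \eqref{eq:e1} follows by polarization. Finally, decrease $c_0$ if needed so that $c_0\le1/(4C_0)$.
\end{proof}

The next lemma adapts the comparison of dual objectives used by \citet{Zhang13} and \citet{Qian15}. For $\ah$ in the domain of the dual, put $z_t=\langle M_*,A_t\rangle$ and
\[
b=\frac{\alpha_*-\ah}\lambda,\qquad
\B=\frac1N\sum_t\big[\ell_*(\ah_t)-\ell_*(\alpha_{*,t})-z_t(\ah_t-\alpha_{*,t})\big].
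\]
Then $D(b)=M(\ah)-M_*$. By \eqref{eq:kkt}, $z_t\in\partial\ell_*(\alpha_{*,t})$, so $\B\ge0$.

\begin{lem}\label{lem:comp}
Suppose that $\tau\le c_0$ and \eqref{eq:e1} holds. If $\widehat f_K(\ah)\le\widehat f_K(\alpha_*)+\eta$ and $|\Gamma(D(b),M_*-K)|\le C_0\tau\kappa|b|_\mu$ for some $\kappa\ge0$, then
\[
|b|_\mu^2\le8C_0^2\tau^2\kappa^2+\frac{4\eta}\lambda+2\mu\|b\|_N^2-\frac{4\B}\lambda .
\]
\end{lem}

\begin{proof}
Write $D=D(b)$. Since $\frac1N\sum_tz_t(\ah_t-\alpha_{*,t})=-\lambda\langle M_*,D\rangle$, expanding the square gives
\[
\eta\ge\widehat f_K(\ah)-\widehat f_K(\alpha_*)=\B+\lambda\Gamma(D,M_*-K)+\frac\lambda2\|D\|_F^2+\frac\lambda2\Gamma(D,D).
\]
Multiply by $2/\lambda$, add $\mu\|b\|_N^2$ and rearrange:
\[
|b|_\mu^2\le\frac{2\eta}\lambda+\mu\|b\|_N^2-\frac{2\B}\lambda+2C_0\tau\kappa|b|_\mu+C_0\tau|b|_\mu^2 .
\]
As $C_0\tau\le1/4$, the last two terms sum to at most $4C_0^2\tau^2\kappa^2+\frac12|b|_\mu^2$.
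\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Apply the lemmas at the scale $\mu'=\mu/16$, with $M=M_*$ and $p=2+\log(C_0/\delta)$. By \eqref{eq:dmu} and the condition on $m$, we have $\tau\le\min\{c_0,\ve/(8C_0)\}$.

The domain of $\ell_*$ lies in $[-L,L]$, and $M_*=-D(\alpha_*/\lambda)$. Therefore
\begin{equation}\label{eq:box}
2\mu'\|b\|_N^2\le\frac{\ve^2\rho^2}2,\qquad|\alpha_*/\lambda|_{\mu'}^2\le\frac{17}{16}\rho^2 .
\end{equation}
If $\mu=0$, these two inequalities hold for any convex loss. The trace bound of Lemma~\ref{lem:embed} gives $|\tr M_*|/\sqrt m\le2\tau|\alpha_*/\lambda|_{\mu'}\le\rho$. Hence $\nu(M_*)\le2\rho$ in both versions. By \eqref{eq:e2}, Lemma~\ref{lem:comp} applies with $K=0$ and $\kappa=2\rho$, and
\[
\|\Mh-M_*\|_F^2\le|b|_{\mu'}^2\le32C_0^2\tau^2\rho^2+\frac{\ve^2\rho^2}2+\frac{4\eta}\lambda\le\ve^2\rho^2+\frac{4\eta}\lambda .
\]
Finally, $\Pi$ is the projection onto a closed convex set, so it does not increase Frobenius distances.
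\end{proof}

\section{Proofs of Theorem~\ref{thm:smooth} and Proposition~\ref{prop:trace}}\label{app:smooth}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
The conjugate of a $\gamma$-smooth convex function is $\gamma^{-1}$-strongly convex, so
\begin{equation}\label{eq:sc}
\B\ge\frac{\|\ah-\alpha_*\|_2^2}{2\gamma N}=\frac{\lambda^2}{2\gamma}\|b\|_N^2 .
\end{equation}
This is the only use of smoothness. Take $\mu=\lambda/\gamma$, $M=M_*$ and $p=2+\log(C_0/\delta)$ in Lemma~\ref{lem:embed}. The condition on $m$ gives $\tau\le\min\{c_0,\ve/(8C_0)\}$. Apply Lemma~\ref{lem:comp} with $K=0$ and $\kappa=\nu(M_*)$. By \eqref{eq:sc}, $2\mu\|b\|_N^2\le4\B/\lambda$, so $|b|_\mu^2\le\ve^2\nu(M_*)^2+4\eta/\lambda$. The left side of the theorem is exactly $|b|_\mu^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trace}]
Use the loss $\ell_1$, for which $-\ell_1'(z)=\beta(z):=\min\{1,(1-z)_+\}$. Let $e_0,\dots,e_k$ be orthonormal and $N=3k$. Take $A_t=-e_te_t^\top$ for $1\le t\le k$, together with $k$ copies each of $e_0e_0^\top$ and $-e_0e_0^\top$. By \eqref{eq:kkt}, $M_*$ is diagonal, with entries in $[-1/(3\lambda k),0)$ along $e_1,\dots,e_k$. Its entry along $e_0$ is zero, since the objective is even in that entry. So $\Pi(M_*)=0$ and $0<\|M_*\|_F\le1/(3\lambda\sqrt k)$.

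The vectors $g_t=R^\top e_t$ are independent with law $\mathcal N(0,I/m)$. We use one infinite sequence of them for all $k$. The optimality conditions for \eqref{eq:dual} give
\[
\Mh=\xi e_0e_0^\top-\frac1{3\lambda k}\sum_{t=1}^k\beta_te_te_t^\top,\qquad\beta_t=\beta\big(-g_t^\top\Phi(\Mh)g_t\big),\qquad3\lambda\xi=\beta(z)-\beta(-z),
\]
where
\begin{equation}\label{eq:z}
z=g_0^\top\Phi(\Mh)g_0=\xi\|g_0\|_2^4-\frac1{3\lambda k}\sum_{t=1}^k\beta_t(g_0^\top g_t)^2 .
\end{equation}
If $z>0$ then $\xi<0$, contradicting \eqref{eq:z}. So $z\le0$ and $3\lambda\xi=\min\{|z|,1\}\ge0$.

Almost surely, $\frac1k\sum_{t=1}^kg_tg_t^\top\preceq2I/m$ for all large $k$. Then $-g_t^\top\Phi(\Mh)g_t\le2\|g_t\|_2^2/(3\lambda m)$, so $\beta_t\ge1/2$ whenever $\|g_t\|_2^2\le3\lambda m/4$. By the law of large numbers, the term subtracted in \eqref{eq:z} almost surely has a positive lower limit. If $\xi\to0$ along a subsequence, then $z\to0$ along it, which contradicts \eqref{eq:z}. Hence $\liminf_k\xi>0$ almost surely. The claim follows, because $\|\Pi(\Mh)-\Pi(M_*)\|_F=\xi$ while $\|M_*\|_F\to0$.
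\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\paragraph{Upper bound.}
The double version is a scheme with $2m$ projections. Take $\delta=1/4$. By \eqref{eq:dmu}, Theorem~\ref{thm:lip} shows that $m\ge Cr/\ve^2$ suffices, and Theorem~\ref{thm:smooth} shows that $m\ge C\gamma/(\lambda\ve^2)$ suffices. It remains to show that $m\ge C\lambda^{-2}\ve^{-4}$ suffices.

If $\|M_*\|_F\ge1/4$, this follows from Theorem~\ref{thm:lip} with $\rho=\|M_*\|_F$. If $\gamma\le4$, it follows from Theorem~\ref{thm:smooth}. Otherwise, since $\|A_t\|_F\le\sqrt2$, we have $z_t<1/2<1-1/\gamma$, and so $\alpha_{*,t}=-1$ for every $t$. The conjugate is $\ell_*(a)=a+a^2/(2\gamma)$ on its domain $[-1,0]$, and there
\[
\ell_*(a)-\ell_*(-1)-z_t(a+1)\ge(a+1)(1-z_t-1/\gamma)\ge(a+1)^2/4 .
\]
Thus \eqref{eq:sc} holds with $2$ in place of $\gamma$. The proof of Theorem~\ref{thm:smooth} then shows that $m\ge C/(\lambda\ve^2)$ suffices.

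\paragraph{A family of data sets.}
For the lower bound we hide $k/2$ signs in $M_*$, each of which has little effect on the projected data. Let $s=24\ve\le1/4$, and let $k$ be the largest even integer with
\[
k\le\min\{r-1,\ \gamma/(16\lambda),\ (32\lambda s)^{-2}\}.
\]
The assumptions give $k\ge16$. It suffices to prove that $m_*>k/(128s^2)$.

For $\zeta\in\{\pm1\}^{k/2}$, define $y\in\R^k$ by
\[
y_{2j-1}=\frac1k+\frac{s\zeta_j}{\sqrt k},\qquad y_{2j}=\frac1k-\frac{s\zeta_j}{\sqrt k}.
\]
Then $\sum_ty_t=1$, $\|y\|_2^2=1/k+s^2\le1/8$, and $-1/64\le-s^2/4\le y_t\le1/8$. Put
\[
\theta=1-\frac1{2\gamma},\qquad\omega=\frac12+\frac{8\lambda k}\gamma,\qquad\xi=2\sqrt{\theta-\omega\|y\|_2^2},\qquad a_t=\frac{\theta-\omega y_t}\xi .
\]
Both $\theta$ and $\omega$ lie in $[1/2,1]$. So $\xi\ge\sqrt{3/2}$ and $0<a_t<0.83$. Note that $\xi$ does not depend on $\zeta$.

Let $e_0,\dots,e_k\in\R^d$ be orthonormal. The vectors $w_t=a_te_0+e_t/2$ have norm less than $1$. We use the $N=2k$ triplets $(0,-v_t,-u_t)$, where for $1\le t\le k$
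\[
u_t=\frac{e_0+w_t}2,\quad v_t=\frac{e_0-w_t}2,\qquad u_{k+t}=\frac{v_t}{\sqrt2},\quad v_{k+t}=\frac{u_t}{\sqrt2}.
\]
These data are normalized and have rank $k+1\le r$, and
\[
A_t=a_te_0e_0^\top+\tfrac14(e_0e_t^\top+e_te_0^\top),\qquad A_{k+t}=-\tfrac12A_t .
\]

\paragraph{The optimal metric.}
We claim that $M_*$ equals
\[
H(\xi,y):=\xi e_0e_0^\top+\sum_{t=1}^ky_t(e_0e_t^\top+e_te_0^\top).
\]
Let $\beta_t=1/2+8\lambda ky_t$. This lies in $(0,1)$, because $8\lambda k|y_t|\le8\lambda+8\lambda s\sqrt k<1/2$. Set $\alpha_t=-\beta_t$ and $\alpha_{k+t}=-1$. We have
\[
\langle H(\xi,y),A_t\rangle=a_t\xi+y_t/2=1-\beta_t/\gamma\ge0,\qquad\langle H(\xi,y),A_{k+t}\rangle\le0\le1-1/\gamma .
\]
So each coordinate of $\alpha$ is a subgradient of $\ell_\gamma$ at the corresponding point. Since $4\sum_ty_ta_t=4(\theta-\omega\|y\|_2^2)/\xi=\xi$, we also have
\[
M(\alpha)=\frac1{2\lambda k}\sum_{t=1}^k\big(\beta_t-\tfrac12\big)A_t=4\sum_{t=1}^ky_tA_t=H(\xi,y).
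\]
The claim follows from \eqref{eq:kkt}. As $\omega\ge1/2$, we get $\|M_*\|_F^2=\xi^2+2\|y\|_2^2\le4$.

\paragraph{An accurate metric reveals $y$.}
Any output has the form $M(\ah)=H(\widehat\xi,\widehat y)$, where
\[
\widehat y_t=-\frac{\ah_t-\ah_{k+t}/2}{8\lambda k}
\]
depends on $\ah$ alone. We show that \eqref{eq:success} implies
\begin{equation}\label{eq:yclose}
\|\widehat y-y\|_2\le6\ve=s/4 .
\end{equation}

The quadratic form of any matrix $H(\xi',y')$ vanishes on $e_0^\perp$, so the matrix has at most one positive eigenvalue. If it has one, say $\sigma'$, the eigenvector has coordinates proportional to $(\sigma',y')$. The projection $Q'=\Pi(H(\xi',y'))$ then has rank one. With $q'_0=e_0^\top Q'e_0$ and $q'=(e_t^\top Q'e_0)_{t=1}^k$, we obtain
\[
\sigma'=\|Q'\|_F,\qquad q'_0=\frac{\sigma'}{1+\|y'\|_2^2/\sigma'^2},\qquad q'_0y'=\sigma'q' .
\]
Denote these quantities by $\sigma,q_0,q$ for $M_*$. Since $\xi\le\sigma\le2$, we have $q_0>1.1$ and $\|q\|_2\le\|y\|_2<0.36$.

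Under \eqref{eq:success}, the two PSD projections differ by at most $2\ve<0.1$. So $\Pi(M(\ah))\ne0$, and its quantities $\widehat\sigma,\widehat q_0,\widehat q$ are each within $2\ve$ of $\sigma,q_0,q$. In particular, $\widehat q_0\ge1$ and $\widehat\sigma\le2.1$. The identity
\[
\widehat q_0(\widehat y-y)=\widehat\sigma(\widehat q-q)+(\widehat\sigma-\sigma)q+(q_0-\widehat q_0)y
\]
now gives $\|\widehat y-y\|_2\le2\ve(2.1+0.72)\le6\ve$, which is \eqref{eq:yclose}.

\paragraph{The projected data do not reveal $y$.}
Let $m\le k/(128s^2)$ and consider any scheme in dimension $d$. Draw $\zeta$ uniformly, and independently let $e_0,\dots,e_k$ be a uniformly random orthonormal frame. Write $R=UT$, where $U\in\R^{d\times m}$ has orthonormal columns. Then $R^\top X$ is a fixed function of $R$ and of the vectors $U^\top e_0,U^\top w_1,\dots,U^\top w_k$.

Given $R$, the matrix $U^\top[e_0,\dots,e_k]$ is distributed as an $m\times(k+1)$ block of a Haar orthogonal $d\times d$ matrix. For fixed $m$ and $k$, this block, multiplied by $\sqrt d$, converges in total variation to a matrix of independent standard Gaussians as $d\to\infty$ \citep{Jiang06}. The event \eqref{eq:yclose} is determined by $\zeta$ and $\ah$. So, at the cost of changing its probability by $o(1)$ uniformly over schemes, we may assume that the scheme observes
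\[
g_0,\qquad a_tg_0+g_t/2\quad(t=1,\dots,k).
\]
Here $g_0,\dots,g_k\sim\mathcal N(0,I_m)$ are independent of each other and of $(R,\zeta)$.

We finish with Assouad's method \citep[Chapter~2]{Tsybakov09}. Flipping $\zeta_j$ changes only $a_{2j-1}$ and $a_{2j}$, each by at most $2s/\sqrt k$. Conditioning on $g_0$, we see that the Kullback--Leibler divergence between the two laws is at most
\[
2\cdot\frac{(2s/\sqrt k)^2\,\E\|g_0\|_2^2}{2\cdot(1/4)}=\frac{16ms^2}k\le\frac18 .
\]
By Pinsker's inequality their total variation distance is at most $1/4$. So every estimate of $\zeta_j$ is wrong with probability at least $3/8$.

Estimate $\zeta_j$ by the sign of $\widehat y_{2j-1}-\widehat y_{2j}$, breaking ties arbitrarily, and let $\phi$ be the fraction of wrong signs. Then $\E\phi\ge3/8$, and so $\Pr(\phi>1/16)\ge1/3$. Each wrong sign contributes at least $2s^2/k$ to $\|\widehat y-y\|_2^2$, whence $\|\widehat y-y\|_2^2\ge\phi s^2$. Thus \eqref{eq:yclose} fails with probability at least $1/3-o(1)$, which exceeds $1/4$ for large $d$. By averaging, there is a fixed data set on which \eqref{eq:success} fails with probability greater than $1/4$. \qed

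\section{Proof of Theorem~\ref{thm:iter}}\label{app:iter}

Apply Lemma~\ref{lem:embed} at the scale $\mu'=\mu/16$ with $p=2+\log(C_0/\delta)$. The condition on $m$ ensures that $\tau\le c_0$ and $8C_0^2\tau^2\le1/4$. Put $b^{(j)}=(\alpha_*-\alpha^{(j)})/\lambda$, so that $M_*-M_j=-D(b^{(j)})$.

Inequality \eqref{eq:e1} holds for all pairs of vectors at once, including those that depend on the projection. So Lemma~\ref{lem:comp} applies to $\alpha^{(j+1)}$ with $K=M_j$, $\kappa=|b^{(j)}|_{\mu'}$ and $\eta=0$. With \eqref{eq:box}, we obtain
\[
|b^{(j+1)}|_{\mu'}^2\le\tfrac14|b^{(j)}|_{\mu'}^2+\tfrac12\ve^2\rho^2,\qquad|b^{(0)}|_{\mu'}^2\le\tfrac{17}{16}\rho^2 .
\]
Since $4^{-T}\le\ve^2/4$, it follows that
\[
\|\Pi(M_T)-\Pi(M_*)\|_F^2\le|b^{(T)}|_{\mu'}^2\le\big(\tfrac{17}{64}+\tfrac23\big)\ve^2\rho^2\le\ve^2\rho^2 .
\]
This completes the proof. \qed

\end{document}
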